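\documentclass{article}
\usepackage{amsmath,amsfonts,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\XX}{\mathbf{X}}
\newcommand{\YY}{\mathbf{Y}}
\newcommand{\FF}{\mathbf{F}}
\newcommand{\LL}{\mathbf{L}}
\newcommand{\co}{\mathop{\overline{\mathrm{co}}}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\title{Defensive forecasting via polynomials of odd degree}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  The meta-theorem of Vovk, Nouretdinov, Takemura, and Shafer says that
  in a linear protocol Forecaster can deny all profit to a Skeptic
  whose bets depend continuously on the forecast.
  Its known proofs rest on Brouwer's fixed-point theorem
  or on a topological result of the same depth.
  This paper gives a short direct proof,
  for an arbitrary pre-compact observation space in an arbitrary Hilbert space,
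  that uses only compactness, polynomial approximation, and basic algebra.
  Forecaster's weights for the possible observations
  are read off a single system of equations $t_i^d=P_i(t_1,\ldots,t_m)$,
  and this system has a real solution
  because a real matrix of odd size has a real eigenvalue.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

In \cite{VTS} Vovk, Takemura, and Shafer observed
that binary forecasts can be chosen so as to defeat
any given continuous betting strategy;
the intermediate value theorem is all that is needed.
Together with Nouretdinov,
they then proved the same for observations in a Hilbert space
(\cite{VNTS}, Theorem~1).
That result, their ``meta-theorem'',
underlies the K29 algorithm for multi-class forecasting and regression,
and they obtained it from the Schauder--Tikhonov fixed-point theorem.

Each round of the meta-theorem asks for a solution of a variational inequality,
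of the kind studied by Hartman and Stampacchia \cite{HS} and Browder \cite{Browder}.
The existence of such solutions immediately implies
Brouwer's theorem and the Hilbert-space case of Schauder's,
so a proof that quotes either of them leaves the real work to the reference.
The proof in this paper does all of that work, and is still short.
The setting is recalled in \S\ref{sec:protocol}.
The meta-theorem is stated and proved in \S\ref{sec:meta},
apart from one lemma,
whose two-paragraph proof is in Appendix~\ref{app:zeros}.
A comparison with other proofs closes \S\ref{sec:meta}.

The closest earlier work is the algebraic proof of the Borsuk--Ulam theorem
by Knebusch \cite{Knebusch} and by Arason and Pfister \cite{AP}.
In the form described in \cite{Sjogren},
it combines polynomial approximation with the real B\'ezout theorem
(see Behrend \cite{Behrend}):
$m$ real forms of odd degree in $m+1$ variables have a common non-trivial real zero.
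The idea of trading topology for polynomials of odd degree comes from there;
for Brouwer's theorem in terms of real algebraic geometry
see also \cite{Kampen}, \S3.
The lemma in the appendix is a special case of the real B\'ezout theorem,
and neither half of its proof is new.
Solving equations through eigenvalues in a quotient algebra
is a standard technique (\cite{CLO}, Chap.~2;
for real solutions see also \cite{BS}),
and the argument with kernels and images is Derksen's \cite{Derksen}.
The reduction to finitely many observations is also standard \cite{Browder}.
What I have not found in the literature is the step that joins these pieces:
the easiest case of the real B\'ezout theorem,
in which the leading terms are $t_1^d,\ldots,t_m^d$,
already settles Forecaster's problem once $d$ is large.

\section{Linear protocol}
\label{sec:protocol}

Let $\LL$ be a real Hilbert space, of any dimension and not necessarily separable.
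The observations belong to a non-empty set $\YY\subseteq\LL$
that is \emph{pre-compact}, i.e., has compact closure.
The forecasts belong to its closed convex hull $\FF:=\co\YY$.
If Skeptic bets $s\in\LL$ against a forecast $f$ and the observation is $y$,
he gains $\langle s,y-f\rangle$.
For example, when $\YY$ is the standard basis of $\R^m$,
the forecasts are the probability distributions on $m$ classes.

The set $\FF$ is compact, by the following well-known argument.
Given $\eta>0$, let $H$ be the convex hull of a finite $\eta$-net for $\YY$.
The points at distance at most $\eta$ from $H$ form a closed convex set,
which contains $\YY$ and hence $\FF$.
As $H$ is compact, finitely many balls of radius $2\eta$ cover $\FF$.
So $\FF$ is totally bounded, and it is closed in a complete space.

Besides elementary compactness and algebra,
the only result used without proof is the Weierstrass approximation theorem:
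\emph{a continuous real-valued function on a closed cube in $\R^m$
is a uniform limit of polynomials}.
All polynomials below have real coefficients,
and ``degree'' means total degree.

\section{Meta-theorem}
\label{sec:meta}

The following is Forecasting Game~3 of \cite{VNTS}.
All moves are public,
and the data $x_n$ will play no part in the proof.

\bigskip

\noindent\textsc{Forecasting Game}

\noindent\textbf{Players:} Reality, Forecaster, Skeptic

\noindent\textbf{Parameters:}
a set $\XX$, the spaces $\LL$ and $\YY$ of \S\ref{sec:protocol},
initial capital $\K_0\in\R$

\noindent\textbf{Protocol:}
\begin{tabbing}
\quad\=\quad\=\kill
\>FOR $n=1,2,\ldots$:\\
\>\>Reality chooses $x_n\in\XX$.\\
\>\>Skeptic chooses a continuous function $S_n:\FF\to\LL$.\\
\>\>Forecaster chooses $f_n\in\FF$.\\
\>\>Reality chooses $y_n\in\YY$.\\
\>\>$\K_n:=\K_{n-1}+\langle S_n(f_n),y_n-f_n\rangle$.\\
\>END FOR
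\end{tabbing}

\begin{theorem}[\cite{VNTS}]\label{thm:main}
  Forecaster can play so that $\K_0\ge\K_1\ge\K_2\ge\cdots$,
  whatever the other players do.
\end{theorem}

The idea is that when the forecast is a weighted average of observations,
Skeptic's gains on those observations average to zero with the same weights.
He therefore cannot have a large gain on a heavy observation
if he loses only on very light ones.
Equation~(\ref{eq:system}) below produces weights
that are heavy wherever he gains much and very light wherever he loses.

\begin{proof}
  Consider one round and write $S$ for $S_n$.
  It suffices to find $f\in\FF$ with
  \begin{equation}\label{eq:goal}
    \langle S(f),y-f\rangle\le0
    \quad\text{for all }y\in\YY.
  \end{equation}
  Suppose there is none.
  Then the relatively open sets $\{f\in\FF:\langle S(f),y-f\rangle>0\}$, $y\in\YY$,
  cover $\FF$, and so do finitely many of them,
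  say those of $y^1,\ldots,y^m$.
  The continuous function $\max_i\langle S(f),y^i-f\rangle$
  has a positive minimum on $\FF$.
  Multiplying $S$ by a positive constant, we may assume
  \begin{equation}\label{eq:two}
    \max_i\,\langle S(f),y^i-f\rangle\ge2
    \quad\text{for all }f\in\FF.
  \end{equation}
  Let $M$ be the maximum of $|\langle S(f),y^i-f\rangle|$ over all $i$ and $f\in\FF$,
  and set $\epsilon:=1/(2mM)$.

  For $t$ in the cube $C:=[-1-\epsilon,1+\epsilon]^m$
  define positive weights, a forecast in $\FF$, and Skeptic's gains by
  \begin{gather*}
    w_i(t):=t_i+1+2\epsilon,
    \qquad
    f(t):=\frac{\sum_i w_i(t)y^i}{\sum_i w_i(t)},\\
    g_i(t):=\langle S(f(t)),y^i-f(t)\rangle.
  \end{gather*}
  Since $\sum_i w_i(t)(y^i-f(t))=0$,
  \begin{equation}\label{eq:fair}
    \sum_{i=1}^m w_i(t)g_i(t)=0
    \quad\text{for all }t\in C.
  \end{equation}
  Approximating the continuous functions $g_i-3/2$ to within $1/2$,
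  we obtain polynomials $P_1,\ldots,P_m$ with
  \begin{equation}\label{eq:approx}
    g_i-2\le P_i\le g_i-1
    \quad\text{on }C.
  \end{equation}

  Choose $k$ and $B$ so that each $P_i$ has degree at most $k$
  and the absolute values of its coefficients sum to at most $B$.
  Take an odd $d>k$ with $(1+\epsilon)^{d-k}>B$.
  Lemma~\ref{lem:odd} in Appendix~\ref{app:zeros} gives $a\in\R^m$ such that
  \begin{equation}\label{eq:system}
    a_i^d=P_i(a),
    \qquad i=1,\ldots,m.
  \end{equation}
  This point lies in $C$:
  if $\rho:=\max_i|a_i|$ exceeded $1+\epsilon$,
  (\ref{eq:system}) would give $\rho^d\le B\rho^k$,
  contrary to the choice of $d$.

  Now use (\ref{eq:approx}) and (\ref{eq:system})
  to bound the terms of (\ref{eq:fair}) at $t=a$,
  remembering that $d$ is odd.
  \begin{itemize}
  \item
    If $g_i(a)\ge2$, then $a_i^d\ge0$, so $a_i\ge0$ and $w_i(a)\ge1$.
    The term is at least $2$.
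    By (\ref{eq:two}) there is such a term.
  \item
    If $g_i(a)<0$, then $a_i^d<-1$, so $a_i<-1$ and $w_i(a)<2\epsilon$.
    The term is at least $-2\epsilon M=-1/m$.
  \end{itemize}
  All other terms are non-negative.
  The sum is thus at least $2-1>0$, which contradicts (\ref{eq:fair}).
\end{proof}

\begin{remark}
  Economists know (\ref{eq:fair}) as Walras's law (see, e.g., \cite{GLPT}).
  The power $a_i^d$ in (\ref{eq:system}) does two jobs.
  Being high, it acts as a penalty, of the sort familiar in optimization,
  that confines $a$ to the cube on which the approximation is valid.
  Being odd and of higher degree than $P_i$, it makes the system solvable.
\end{remark}

\subsection*{Fixed points and other proofs}

Let $\YY=\FF$ be any non-empty compact convex subset of $\LL$,
and let $f$ satisfy (\ref{eq:goal}).
If $f$ is on the boundary of $\FF$, then $S(f)$ is an exterior normal there.
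If $f$ is interior, taking $y=f+\eta S(f)$ with small $\eta>0$ gives $S(f)=0$.
This recovers Lemma~1 of \cite{VNTS}.
Further, let $S(f)=T(f)-f$ for a continuous $T:\FF\to\FF$.
Taking $y=T(f)$ in (\ref{eq:goal}) gives $\|T(f)-f\|^2\le0$,
so $T$ has a fixed point.

Every proof of Theorem~\ref{thm:main} is therefore also a proof of Brouwer's theorem,
and proofs should be compared with that part included.
The routes known to me are these.
\begin{itemize}
\item
  One can take a fixed point of $f\mapsto\sigma(f+S(f))$,
  where $\sigma$ is the nearest-point projection onto $\FF$
  (\cite{VNTS}; in finite dimensions, \cite{GLPT}, Remark~4.1).
  This takes a few lines once Schauder's theorem is granted,
  but that theorem must be deduced from Brouwer's, and Brouwer's must be proved.
\item
  One can bypass Schauder's theorem,
  reducing to Brouwer's by a partition of unity \cite{Browder}
  or using the Knaster--Kuratowski--Mazurkiewicz lemma (cf.\ \cite{DG}).
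  After a reduction comparable to the one above,
  the finite-dimensional theorem remains.
  Its elementary proofs use either a lemma of Sperner's type,
  with a subdivision, an analysis of adjacent cells,
  an induction on dimension, and a limit (see, e.g., \cite{TS}),
  or smoothing, a retraction, and integrals of Jacobians \cite{Rogers,Lax}.
\item
  The existing algebraic route \cite{Sjogren} needs the general real B\'ezout theorem,
  whose proofs must deal with multiplicities and degenerate systems.
  From there one passes to the Borsuk--Ulam theorem, then to Brouwer's,
  and then follows one of the routes above.
\end{itemize}
In the present proof Lemma~\ref{lem:odd} takes the place
of all these intermediate theorems.
No projection, subdivision, derivative, or integral appears,
and the boundary of $\FF$ is never considered.

\section{Further research}
\label{sec:further}

The authors of \cite{VNTS} ask how Forecaster's moves can be computed efficiently.
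The proof above does not answer this:
it leads to an eigenvalue problem, but one of size $d^m$.
Efficient algorithms are known when Forecaster may randomize
and (\ref{eq:goal}) is required only approximately and in expectation \cite{FP}.
For deterministic forecasts a natural case to study is K29
with few classes and a polynomial kernel,
where Skeptic's move is a polynomial from the start.

\appendix
\section{Zeros of polynomial systems}
\label{app:zeros}

This appendix supplies the solution of (\ref{eq:system}).

\begin{lemma}\label{lem:odd}
  Let $d$ be an odd positive integer,
  and let $P_1,\ldots,P_m\in\R[t_1,\ldots,t_m]$ have degrees less than $d$.
  Then the polynomials $Q_i:=t_i^d-P_i$ have a common zero in $\R^m$.
\end{lemma}

\begin{proof}
  Let $I$ be the ideal generated by $Q_1,\ldots,Q_m$.
  We first show that the algebra $A:=\R[t_1,\ldots,t_m]/I$ has odd dimension.
  For $q\in\{0,1,\ldots\}^m$ and $r\in\{0,\ldots,d-1\}^m$ put
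  \[
    E_{q,r}
    :=
    \prod_{i=1}^m Q_i^{q_i}t_i^{r_i}
    =
    \prod_{i=1}^m t_i^{dq_i+r_i}
    +
    \text{terms of lower degree}.
  \]
  By division with remainder,
  each monomial is the leading term of exactly one $E_{q,r}$.
  With the monomials listed in order of degree,
  the $E_{q,r}$ thus arise from them by a triangular transformation with unit diagonal,
  and so form a basis of $\R[t_1,\ldots,t_m]$.
  Those with $q\ne0$ belong to $I$.
  They also span $I$,
  because multiplying any $E_{q,r}$ by $Q_i$ just raises $q_i$ by one.
  Hence the classes of the $E_{0,r}$ form a basis of $A$,
  and $\dim A=d^m$ is odd.

  Among the odd-dimensional ideals of $A$, which include $A$ itself,
  let $V$ be one of least dimension.
  Fix $i$.
  Multiplication by $t_i$ is a linear operator on $V$
  whose characteristic polynomial has odd degree,
  so it has a real eigenvalue $a_i$.
  As $A$ is commutative,
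  the kernel and the image of multiplication by $t_i-a_i$ on $V$ are ideals of $A$,
  and their dimensions add up to $\dim V$.
  The kernel is non-zero,
  so the image is smaller than $V$ and must have even dimension.
  The kernel then has odd dimension and must be all of $V$.
  Thus each $t_i$ acts on $V$ as the scalar $a_i$,
  and each $Q_j$ acts as the scalar $Q_j(a_1,\ldots,a_m)$.
  But $Q_j$ is zero in $A$ and $V\ne\{0\}$,
  so $Q_j(a_1,\ldots,a_m)=0$ for every $j$.
\end{proof}

\end{document}
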